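\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\ol}{\overline}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{On the Drift Analysis of Regular and Fair Learning in Combinatorial Multi-Armed Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Regular and Fair Learning (RFL) algorithm of Wu and Li selects arms in a combinatorial bandit by adding up virtual queue-lengths, Time-Since-Last-Reward (TSLR) counters with weight $\alpha$, and Upper Confidence Bound (UCB) estimates with weight $\beta$. Their main result bounds its fairness violation, reward regularity, and regret. The hard part is fairness, because a TSLR counter can fall by an arbitrary amount in one round. In this paper, we give a short, self-contained proof of all three guarantees in which these falls never have to be bounded. We rescale the random service term of the Lyapunov drift so that its mean is only as large as the argument needs. A single exponential recursion, valid in every state, then bounds the queues at all times. The assumptions are unchanged and no constant gets worse. Moreover, with queue tightening parameter $\epsilon$, the zero-violation point improves from $O((\alpha^2\log\alpha+\beta)/\epsilon)$ to $O((\alpha+\beta+1)/\epsilon)$, whose order in $\alpha$ is optimal for this algorithm.
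\end{abstract}

\begin{IEEEkeywords}
Combinatorial Multi-Armed Bandit, Fairness, Reward Regularity, Lyapunov Drift.
\end{IEEEkeywords}

\section{Introduction}

In a combinatorial multi-armed bandit (CMAB), a learner pulls a feasible set of arms in every round and collects random rewards whose means are unknown. When the arms are wireless users or sensors, a large total reward is not enough. Each arm also needs a prescribed average reward (fairness) and short gaps between its rewards (reward regularity).

Wu and Li \cite{wu2024,wu2025} designed the RFL algorithm to meet these three demands together. Their main result, \cite[Propositions 1--3]{wu2025}, says that the cumulative fairness violation vanishes after an explicit number of rounds, and it bounds the average TSLR and the regret. The last two guarantees concern sums over time, so a telescoping argument can reach them. The fairness guarantee is harder, since it calls for a bound on the expected virtual queue-lengths in each individual round.

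The proof in \cite{wu2025} obtains this bound from a drift lemma \cite[Lemma 11]{liu2021} in the style of Hajek \cite{hajek}. That lemma asks for a negative drift above a threshold and for bounded jumps in both directions. A reset of a TSLR counter produces a large downward jump, which is controlled by a lemma on the absolute drift together with a sample-path comparison of TSLR and queue-length. The resulting jump bound is proportional to $\alpha$ for large $\alpha$, and its square appears in the final answer.

In this paper, we remove this part of the proof. The resets enter the drift only through a nonnegative service term, which is at most a fixed multiple of its conditional mean. Scaling that term down preserves an upper bound on the drift. If we scale it until its mean just gives the desired drift, its fluctuations shrink in the same proportion, whatever the size of the TSLR counters. The contributions are the following:

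$\bullet$ We prove the fairness guarantee by this rescaling (cf. Proposition \ref{prop:fair}). The proof uses no bound on the absolute drift, no comparison of TSLR with queue-length, no division into large and small states, and no external drift theorem. It gives a zero-violation point that is linear in $\alpha$, which is the correct order (cf. Remark \ref{rem:tight}).

$\bullet$ We obtain regularity and regret from the same one-step calculation (cf. Lemma \ref{lem:drift}), summed once over time (cf. Propositions \ref{prop:age} and \ref{prop:regret}). Hoeffding's inequality is the only concentration result quoted in the paper.

\emph{Note on Notation}: Vectors are bold, $\|\cdot\|_2$ is the Euclidean norm, $(x)^+\triangleq\max\{x,0\}$, and logarithms are natural. Sums over $n$ run from $1$ to $N$. A time-dependent quantity written without its argument is taken in round $t$.

\section{Related Work}

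Two lines of research are relevant here, one on the model and one on the proof technique.

\subsection{Bandits with Fairness and Regularity Requirements}
The authors in \cite{li2019} combined virtual queues with UCB estimates \cite{auer} to obtain long-term fairness, and the authors in \cite{liu2021} tightened the queues to obtain zero cumulative violation. The time since the last service was added to max-weight scheduling in \cite{li2015}, and age was combined with UCB estimates in \cite{li2021}. The RFL algorithm joins these ingredients. Among later works, \cite{wu2026} again verifies a negative and absolutely bounded drift and applies \cite[Lemma 11]{liu2021}. The authors in \cite{steiger} study a different policy, based on head-of-line age, and use a more involved drift lemma because its jumps are unbounded. We know of no analysis of RFL other than that of \cite{wu2024,wu2025}. We keep the Lyapunov function from its regret proof, and our regret argument is the usual drift-plus-penalty argument \cite{neely,li2019,liu2021} in condensed form.

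\subsection{Moment Bounds from Negative Drift}
Exponentiating a Lyapunov function to get a bound that is uniform in time is Hajek's method \cite{hajek}. Passing from a quadratic function to its square root by concavity is also standard (e.g., \cite{eryilmaz}); it is used in \cite{wu2025}, and with a constant under the root in \cite{srikant}. Pemantle and Rosenthal \cite[Corollary 3]{pemantle} observed that downward jumps need no moment condition, provided that the drift stays negative after the large ones are discarded. Our rescaling is in that spirit, but it keeps the mean explicit, so no truncated mean has to be estimated. In their study of queue peaks under max-weight scheduling, the authors in \cite{liang} bound the variance of bounded projected service by a multiple of its mean, and smooth an exponential function near its threshold. Their weights contain no age counters. What we add to these ideas is the rescaling of a service term that contains such counters.

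\section{System Model}

The model is that of \cite{wu2025}. There are $N$ arms and a collection $\mc S\subseteq\{0,1\}^N$ of activation vectors, each with at most $S_{\max}$ ones. In round $t=0,1,\ldots$, the learner picks $\mb S(t)\in\mc S$, and arm $n$ receives the reward $S_n(t)X_n(t)$. The vector $\mb X(t)$ is independent of the past and of $\mb S(t)$, and $X_n(t)$ is Bernoulli with unknown mean $\mu_n\in(0,1]$. We write $\bE_t$ for the expectation given $\mb S(t)$ and everything before round $t$.

Arm $n$ requires an average reward $\lambda_n>0$. Let $\mu_{\min}$, $\mu_{\max}$, and $\lambda_{\min}$ denote the extreme values over the arms. It is assumed that, for some $\delta>0$, the convex hull of $\mc S$ contains a vector $\mb p$ with
\begin{align}
\label{eq:slater}
\mu_np_n\geq\lambda_n+\delta,\quad\forall n.
\end{align}
In particular, $\lambda_n+\delta\leq\mu_n\leq1$. We fix such a $\mb p$ that maximizes $\sum_n\mu_np_n$. It is the mean activation vector of the benchmark policy in \cite{wu2025}.

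The TSLR counter of arm $n$ starts from $Z_n(0)=0$. It returns to one after a reward and otherwise grows by one:
\begin{align}
\label{eq:Z}
Z_n(t+1)=Z_n(t)+1-Z_n(t)S_n(t)X_n(t).
\end{align}
The cumulative fairness violation, the reward regularity, and the cumulative regret are, respectively,
\begin{align*}
\text{Vio}(t)&\triangleq\sum_n\bigg(\sum_{\tau=0}^{t-1}\big(\lambda_n-\bE[S_n(\tau)X_n(\tau)]\big)\bigg)^+,\\
\ol Z(T)&\triangleq\frac1T\sum_{t=0}^{T-1}\sum_n\bE[Z_n(t)],\qquad
\text{Reg}(T)\triangleq\sum_{t=0}^{T-1}\sum_n\mu_n\big(p_n-\bE[S_n(t)]\big).
\end{align*}

\section{Algorithm and Analysis}

In this section, we recall the algorithm, carry out the drift calculation, and state the three guarantees. Each one is compared with its counterpart in \cite{wu2025}.

Let $H_n(t)\triangleq\sum_{\tau<t}S_n(\tau)$, and let $\ol\mu_n(t)$ be the average of the $H_n(t)$ rewards observed from arm $n$ so far. The UCB weight is $w_n(t)\triangleq1$ if $H_n(t)=0$, and otherwise
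\begin{align*}
w_n(t)\triangleq\min\{\ol\mu_n(t)+r_n(t),1\},\qquad r_n(t)\triangleq\sqrt{\frac{3\log t}{2H_n(t)}}.
\end{align*}
Given $\epsilon>0$, the virtual queue of arm $n$ starts from $Q_n(0)=0$ and follows
\begin{align}
\label{eq:Q}
Q_n(t+1)=\big(Q_n(t)+\lambda_n+\epsilon-S_n(t)X_n(t)\big)^+.
\end{align}

\begin{algorithm}
\caption{RFL Algorithm \cite{wu2025}, with parameters $\alpha,\beta\geq0$}
In round $t$, choose any
\begin{align*}
\mb S(t)\in\argmax_{\mb S\in\mc S}\sum_n\big(Q_n(t)+\alpha Z_n(t)+\beta w_n(t)\big)S_n,
\end{align*}
observe the rewards of the pulled arms, and apply \eqref{eq:Z} and \eqref{eq:Q}.
\end{algorithm}

We use the constants
\begin{align*}
b\triangleq\frac{N(\alpha+1)}{\mu_{\min}},\qquad B\triangleq\frac{N(\alpha+\beta+2)}{\mu_{\min}},\qquad K\triangleq\frac{2B}{\delta},
\end{align*}
which satisfy
\begin{align}
\label{eq:const}
B\geq b+\beta N+N,\qquad B\geq\frac{2N}{\mu_{\min}},\qquad K\geq4N.
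\end{align}
The Lyapunov function $L$, the arrival term $A$, the service term $D$, and the guaranteed surplus $G$ in round $t$ are
\begin{align*}
L&\triangleq\sum_n\frac{Q_n^2/2+\alpha Z_n}{\mu_n},&
A&\triangleq\sum_n\frac{(\lambda_n+\epsilon)Q_n}{\mu_n},\\
D&\triangleq\sum_n(Q_n+\alpha Z_n)\frac{S_nX_n}{\mu_n},&
G&\triangleq\sum_n\frac{(\delta-\epsilon)Q_n+\delta\alpha Z_n}{\mu_n}.
\end{align*}
Of these, only $D$ depends on $\mb X(t)$. All are bounded for each fixed $t$, so every expectation below is finite.

\begin{lemma}
\label{lem:drift}
If $\epsilon\leq\delta$, then in every round of the RFL algorithm,
\begin{align}
&L(t+1)-L\leq b+A-D,\label{eq:path}\\
&0\leq D\leq\bE_t[D]/\mu_{\min},\label{eq:ratio}\\
&\bE_t[D]\geq A+G+\beta\sum_nw_n(p_n-S_n)\geq A+G-\beta N.\label{eq:mean}
\end{align}
\end{lemma}
\begin{IEEEproof}
Since $|\lambda_n+\epsilon-S_nX_n|\leq1$, squaring \eqref{eq:Q} gives $Q_n^2(t+1)\leq Q_n^2+2Q_n(\lambda_n+\epsilon-S_nX_n)+1$. Together with \eqref{eq:Z}, this proves \eqref{eq:path}. Next, $\bE_t[D]=\sum_n(Q_n+\alpha Z_n)S_n$, so \eqref{eq:ratio} follows from $0\leq X_n\leq1$. Finally, $\mb p$ is a convex combination of activation vectors, so its total weight is at most that of $\mb S(t)$. That is,
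\begin{align*}
\bE_t[D]\geq\sum_n(Q_n+\alpha Z_n)p_n+\beta\sum_nw_n(p_n-S_n).
\end{align*}
The first sum is at least $A+G$ by \eqref{eq:slater}, and the second is at least $-N$ because $0\leq w_n\leq1$.
\end{IEEEproof}

Taking expectations in \eqref{eq:path}, inserting \eqref{eq:mean}, and summing with $L(0)=0\leq L(T)$, we get
\begin{align}
\label{eq:sum}
\sum_{t=0}^{T-1}\bE\Big[G(t)+\beta\sum_nw_n(t)\big(p_n-S_n(t)\big)\Big]\leq bT.
\end{align}
This will give regularity and regret. We begin with fairness, where \eqref{eq:ratio} comes in.

\begin{proposition}
\label{prop:fair}
[Zero Cumulative Fairness Violations] If $\epsilon\leq\delta/2$, the RFL algorithm satisfies $\bE[\|\mb Q(t)\|_2]\leq4K$ in every round, and
\begin{align*}
\text{Vio}(t)=0,\qquad\forall t\geq\frac{4K}{\epsilon}=\frac{8N(\alpha+\beta+2)}{\epsilon\delta\mu_{\min}}.
\end{align*}
\end{proposition}

\emph{Proof:} We set $V\triangleq\sqrt{1+2L/K^2}$ and scale down the service term in \eqref{eq:path}. This bounds the increment of $V$ from above by a variable with a small second moment. As a result, $\bE[e^{V(t+1)}]$ is at most a convex combination of $\bE[e^{V(t)}]$ and $e^4$. Appendix \ref{app:fair} gives the full argument.

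\begin{remark}
In \cite[Proposition 1]{wu2025}, the violation vanishes for $t\geq g_0(\alpha,\beta)/\epsilon$. The constant $g_0(\alpha,\beta)=O(\alpha^2\log\alpha+\beta)$ is defined there as $\sqrt N$ times a sum of three positive terms. The last of those terms alone shows that
\begin{align}
\label{eq:g0}
g_0(\alpha,\beta)\geq\frac{8N^2(4\alpha+3\beta+2)}{\delta\mu_{\min}^2}\geq4K.
\end{align}
Hence Proposition \ref{prop:fair} implies that result for all values of the parameters.
\end{remark}

\begin{remark}
As \cite{wu2025} points out, a negative drift and bounded upward jumps do not by themselves bound the mean of a process. The drift may be due entirely to very large drops that occur very rarely. Inequality \eqref{eq:ratio} rules this out for RFL, and this is why the size of the drops is irrelevant.
\end{remark}

We turn to the reward regularity.

\begin{proposition}
\label{prop:age}
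[Short-term Reward Regularity] If $\epsilon\leq\delta/2$, the RFL algorithm satisfies, for every $T\geq1$,
\begin{align*}
\ol Z(T)\leq\frac{K}{\lambda_{\min}+2\alpha}.
\end{align*}
\end{proposition}

\emph{Proof:} Inequality \eqref{eq:sum} bounds the running average of $\bE[G(t)]$, and $G$ controls the TSLR counters. See Appendix \ref{app:age}.

\begin{remark}
The bound in \cite[Proposition 2]{wu2025} is the minimum of the two right-hand sides below. Both follow by dropping one term from our denominator, the first with the help of \eqref{eq:g0}:
\begin{align*}
\frac{K}{\lambda_{\min}}\leq\frac{N+g_0(\alpha,\beta)}{\lambda_{\min}},\qquad
\frac{K}{2\alpha}=\frac{N}{\delta\mu_{\min}}\Big(1+\frac{\beta+2}{\alpha}\Big)\leq\frac{N^2}{\delta\mu_{\min}}\Big(1+\frac{3\beta+4}{\alpha}\Big).
\end{align*}
\end{remark}

The last guarantee concerns the regret.

\begin{proposition}
\label{prop:regret}
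[Cumulative Regret] If $\epsilon\leq\delta$, the RFL algorithm satisfies, for every $T\geq1$,
\begin{align*}
\text{Reg}(T)\leq\min\bigg\{S_{\max}\mu_{\max}T,\ \frac{NT(\alpha+1)}{\mu_{\min}\beta}+2\sqrt{6NS_{\max}T\log T}+N\Big(1+\frac{\pi^2}{3}\Big)\bigg\},
\end{align*}
where the second entry is read as $+\infty$ when $\beta=0$.
\end{proposition}

\emph{Proof:} Dropping $G\geq0$ from \eqref{eq:sum} bounds the regret with $w_n(t)$ in place of $\mu_n$. The usual confidence estimate accounts for the difference. See Appendix \ref{app:regret}.

This is \cite[Proposition 3]{wu2025} with $5\pi^2/12$ lowered to $\pi^2/3$, so all three results of \cite{wu2025} are recovered. The next example is not needed for any of the proofs.

\begin{remark}
\label{rem:tight}
The order $\alpha/\epsilon$ in Proposition \ref{prop:fair} cannot be improved. Take two arms, exactly one of which is pulled per round, with $\mu_1=\mu_2=1$, $(\lambda_1,\lambda_2)=(3/4,1/8)$, $\delta=1/16$, $\epsilon\leq1/32$, and $\alpha\geq2$. Then $w_1=w_2=1$ always. Put $d(t)\triangleq(3/4+\epsilon)t-H_1(t)$, so that $Q_1(t)=d(t)-\min_{s\leq t}d(s)$. We claim that $d(t)\geq\min\{t/4-1,\alpha-2\}$.

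For $t\leq2$, this follows from $d(t)\geq-t/4$. Suppose it holds up to some $t\geq2$, so that $Q_1(t)\leq d(t)+1$. If arm 1 is pulled in both rounds $t-1$ and $t$, then $Z_1(t)=1$ and $Z_2(t)\geq2$. The selection rule then forces $Q_1(t)\geq\alpha$, and so $d(t+1)\geq\alpha-2$. Otherwise, $d(t+1)\geq d(t-1)+1/2$. This proves the claim. Hence $\text{Vio}(t)\geq d(t)-\epsilon t>0$ whenever $5\leq t<(\alpha-2)/\epsilon$.
\end{remark}

\section{Conclusion and Future Work}

In this paper, we derived the fairness, regularity, and regret guarantees of the RFL algorithm from one drift calculation. Rescaling the service term made it unnecessary to control the TSLR resets, and it gave the correct dependence of the zero-violation point on $\alpha$. We have not addressed the best dependence on $N$, $\delta$, and $\mu_{\min}$, or the question in \cite{wu2025} of whether the tradeoff between regularity and regret is optimal. It would also be useful to know whether a similar rescaling shortens the analysis of head-of-line age policies \cite{steiger}.

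\appendices

\section{Proof of Proposition \ref{prop:fair}}
\label{app:fair}

Let
\begin{align*}
V\triangleq\sqrt{1+2L/K^2},\qquad h\triangleq\frac{B}{K^2}=\frac{\delta}{2K}.
\end{align*}
Then $V\geq1$, $V(0)=1$, and $\|\mb Q\|_2\leq KV$. With $M\triangleq\sum_n(Q_n+2\alpha Z_n)/\mu_n$, we have $2L\leq M^2+M$, and hence $KV=\sqrt{K^2+2L}\leq K+M$. Since $\epsilon\leq\delta/2$, it follows that
\begin{align}
\label{eq:GV}
G\geq\delta M/2\geq B(V-1).
\end{align}

\emph{Rescaling the service.} Define
\begin{align*}
\xi\triangleq\frac{D+B+\beta N}{\bE_t[D]+B+\beta N}.
\end{align*}
Then $\bE_t[\xi]=1$, and $0\leq\xi\leq1/\mu_{\min}$ by \eqref{eq:ratio}. Thus $\bE_t[(1-\xi)^2]\leq1/\mu_{\min}-1$. By \eqref{eq:mean} and \eqref{eq:GV}, the denominator of $\xi$ is at least $A+BV$, so on every sample path
\begin{align}
\label{eq:rescale}
D+B+\beta N\geq\xi\,(A+BV).
\end{align}
Therefore,
\begin{align*}
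V(t+1)-V\stackrel{(a)}{\leq}\frac{L(t+1)-L}{K^2V}
\stackrel{(b)}{\leq}\frac{2B+A-\xi(A+BV)}{K^2V}
=h\Big(\frac2V-1\Big)+(1-\xi)u\triangleq Y,
\end{align*}
where $u\triangleq(A+BV)/(K^2V)$; step $(a)$ is the inequality $y-x\leq(y^2-x^2)/(2x)$ for $x>0$; and $(b)$ combines \eqref{eq:path}, \eqref{eq:rescale}, and $b+\beta N\leq B$.

Since $(\lambda_n+\epsilon)/\mu_n\leq1-\delta/2$, the Cauchy--Schwarz inequality gives $A\leq(1-\delta/2)\sqrt NKV$. Adding $BV=(\delta/2)KV$ shows that $0\leq u\leq\sqrt N/K$. Using also $|2/V-1|\leq1$, $h\leq1/K$, and \eqref{eq:const}, we obtain
\begin{align}
\label{eq:Y}
Y\leq\frac{1+\sqrt N}{K}\leq1,\qquad
\bE_t[Y^2]\leq\frac1{K^2}+\frac{N}{K^2}\Big(\frac1{\mu_{\min}}-1\Big)\leq\frac{N}{\mu_{\min}K^2}\leq\frac h2.
\end{align}

\emph{The recursion.} In every state,
\begin{align*}
\bE_t\big[e^{V(t+1)}\big]\leq e^V\bE_t\big[e^Y\big]
\stackrel{(a)}{\leq}e^V+he^V\Big(\frac2V-\frac12\Big)
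\stackrel{(b)}{\leq}\Big(1-\frac h8\Big)e^V+\frac h8e^4.
\end{align*}
Step $(a)$ uses $e^y\leq1+y+y^2$ for all $y\leq1$, together with \eqref{eq:Y} and $\bE_t[Y]=h(2/V-1)$. Step $(b)$ is equivalent to $f(V)\leq e^4$, where $f(v)\triangleq(16/v-3)e^v$. Because $f'(v)=-(3v-4)(v-4)e^v/v^2$, the maximum of $f$ on $[1,\infty)$ is $\max\{f(1),f(4)\}=\max\{13e,e^4\}=e^4$.

By induction, $\bE[e^{V(t)}]\leq e^4$ for all $t$. Jensen's inequality gives $\bE[V(t)]\leq4$, and so $\bE[\|\mb Q(t)\|_2]\leq4K$. Finally, dropping the positive part in \eqref{eq:Q} and summing yields, for each arm,
\begin{align*}
\sum_{\tau=0}^{t-1}\big(\lambda_n-\bE[S_n(\tau)X_n(\tau)]\big)\leq\bE[Q_n(t)]-\epsilon t\leq4K-\epsilon t,
\end{align*}
which is nonpositive for $t\geq4K/\epsilon$. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:age}}
\label{app:age}

For $t\geq1$, arm $n$ received no reward in the $Z_n(t)-1$ rounds preceding round $t$, and each of these rounds added at least $\lambda_n$ to its queue. Hence $Q_n\geq\lambda_n(Z_n-1)$, which also holds at $t=0$. (This is the observation of \cite[Lemma 1]{wu2025}, and we need it only here.) Since $\epsilon\leq\delta/2$,
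\begin{align*}
G\geq\frac\delta2\sum_n(Q_n+2\alpha Z_n)\geq\frac\delta2(\lambda_{\min}+2\alpha)\sum_nZ_n-N.
\end{align*}
By \eqref{eq:sum} and \eqref{eq:const}, the average of $\bE[G(t)]$ over $0\leq t<T$ is at most $b+\beta N\leq B-N$. Thus $(\lambda_{\min}+2\alpha)\ol Z(T)\leq2B/\delta=K$. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:regret}}
\label{app:regret}

The first entry of the minimum follows from $\sum_n\mu_np_n\leq S_{\max}\mu_{\max}$. For the second, let $\beta>0$ and $e_n(t)\triangleq(w_n(t)-\mu_n)(S_n(t)-p_n)\leq1$. Since $\mu_n(p_n-S_n)=w_n(p_n-S_n)+e_n$ and $G\geq0$, \eqref{eq:sum} gives
\begin{align}
\label{eq:reg}
\text{Reg}(T)\leq\frac{bT}{\beta}+\sum_n\sum_{t=0}^{T-1}\bE[e_n(t)].
\end{align}

Call round $t$ \emph{bad} for arm $n$ if $H_n(t)\geq1$ and $|\ol\mu_n(t)-\mu_n|>r_n(t)$. The successive observations of arm $n$ form an initial segment of an i.i.d. Bernoulli$(\mu_n)$ sequence. Hoeffding's inequality \cite{hoeffding} states that the average of $k$ i.i.d. variables in $[0,1]$ deviates from its mean by more than $a$ with probability at most $2e^{-2ka^2}$. A union bound over the values $1,\ldots,t$ of $H_n(t)$ shows that round $t\geq1$ is bad with probability at most $2/t^2$. Round $0$ is never bad. So the bad rounds contribute at most $\pi^2/3$ per arm to \eqref{eq:reg}.

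In any other round, $w_n\geq\mu_n$, and so $e_n\leq(w_n-\mu_n)S_n$. This bound is zero if the arm is not pulled, at most $1$ at its first pull, and at most $2r_n\leq\sqrt{6\log T/k}$ at its $(k+1)$-th pull. As $\sum_{k=1}^mk^{-1/2}\leq2\sqrt m$, we conclude that
\begin{align*}
\sum_{t=0}^{T-1}\bE[e_n(t)]\leq1+\frac{\pi^2}{3}+2\sqrt{6\log T}\;\bE\Big[\sqrt{H_n(T)}\Big].
\end{align*}
By the Cauchy--Schwarz inequality, $\sum_n\sqrt{H_n(T)}\leq\sqrt{NS_{\max}T}$. Summing over the arms in \eqref{eq:reg} completes the proof. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{wu2024} X. Wu and B. Li, ``Achieving regular and fair learning in combinatorial multi-armed bandit,'' in \emph{Proc. IEEE INFOCOM}, 2024.

\bibitem{wu2025} X. Wu and B. Li, ``On the regularity and fairness of combinatorial multi-armed bandit,'' arXiv:2509.12457, 2025.

\bibitem{liu2021} X. Liu, B. Li, P. Shi, and L. Ying, ``An efficient pessimistic-optimistic algorithm for stochastic linear bandits with general constraints,'' in \emph{Proc. NeurIPS}, 2021, arXiv:2102.05295.

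\bibitem{hajek} B. Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis with applications,'' \emph{Advances in Applied Probability}, vol. 14, no. 3, pp. 502--525, 1982.

\bibitem{li2019} F. Li, J. Liu, and B. Ji, ``Combinatorial sleeping bandits with fairness constraints,'' in \emph{Proc. IEEE INFOCOM}, 2019, arXiv:1901.04891.

\bibitem{auer} P. Auer, N. Cesa-Bianchi, and P. Fischer, ``Finite-time analysis of the multiarmed bandit problem,'' \emph{Machine Learning}, vol. 47, pp. 235--256, 2002.

\bibitem{li2015} B. Li, R. Li, and A. Eryilmaz, ``Throughput-optimal scheduling design with regular service guarantees in wireless networks,'' \emph{IEEE/ACM Transactions on Networking}, vol. 23, no. 5, 2015.

\bibitem{li2021} B. Li, ``Efficient learning-based scheduling for information freshness in wireless networks,'' in \emph{Proc. IEEE INFOCOM}, 2021, arXiv:2101.00257.

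\bibitem{wu2026} X. Wu, H. Zeng, and B. Li, ``Efficient user association and wireless scheduling with shorter time-scale rate adaptation,'' arXiv:2609.09387, 2026.

\bibitem{steiger} J. Steiger and B. Li, ``On the robustness of age for learning-based wireless scheduling in unknown environments,'' arXiv:2601.05956, 2026.

\bibitem{neely} M. J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.

\bibitem{eryilmaz} A. Eryilmaz and R. Srikant, ``Asymptotically tight steady-state queue length bounds implied by drift conditions,'' \emph{Queueing Systems}, vol. 72, pp. 311--359, 2012.

\bibitem{srikant} R. Srikant, ``Quantum estimation of delay tail probabilities in scheduling and load balancing,'' arXiv:2602.09059, 2026.

\bibitem{pemantle} R. Pemantle and J. S. Rosenthal, ``Moment conditions for a sequence with negative drift to be uniformly bounded in $L^r$,'' \emph{Stochastic Processes and their Applications}, vol. 82, pp. 143--155, 1999, arXiv:math/0404093.

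\bibitem{liang} H. Liang, C. Tang, and Y. Xu, ``Finite-time queue peak laws in stochastic networks: Logarithmic scaling after geometric thresholds,'' arXiv:2606.18218, 2026.

\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, vol. 58, no. 301, pp. 13--30, 1963.

\end{thebibliography}

\end{document}
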